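\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Wang-Landau Algorithm at Fixed Modification Factor in the Thermodynamic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Wang-Landau algorithm with one record per single-spin flip and a modification factor $f$ independent of the number $n$ of spins. The model is any bounded finite-range lattice Hamiltonian with integer energies and nondegenerate single-flip energy changes, for example an Ising model, a Potts model or any $\pm J$ spin glass on a torus. The walk starts at random in an energy window of extensive width, at extensive distance from both ends of the spectrum. Without any assumption on mixing, we prove that the histogram has an explicit limit shape, and that the errors in the entropy per spin and in the caloric curve (averaged over energy) vanish when $n\to\infty$ first and $f\to1$ afterwards. Any fixed accuracy is reached in $O(n^2)$ flips and kept for a stretched exponential time. The window cannot be dropped: for free spins on the full spectrum, over the same times, the error per spin is at least of order $\ln f\,\ln n$ once every level has been visited.
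\end{abstract}

\maketitle

The Wang-Landau (WL) algorithm~\cite{WL} is routinely run on large lattices, with a record entered in the histogram after every trial flip. Its theory concerns a different regime. Zhou and Bhatt~\cite{ZB} analyzed it at a fixed modification factor $f$ for independent records, which requires the number of flips between records to exceed the autocorrelation time. They observed a systematic error for correlated records, and estimated that the initial accumulation of a histogram with $N$ levels costs $O(N^3)$ flips. Jacob and Ryder~\cite{JR} proved that a flat histogram is reached in finite time, and Fort {\em et al.}~\cite{Fort} proved convergence when $f$ decreases suitably to $1$. Both works treat a fixed system and assume a proposal density bounded from below, which excludes single-spin flips. The dependence of the error on $f$ was studied further in Refs.~\cite{ML,BP,ZS}. On the other hand, Dayal {\em et al.}~\cite{Dayal} found numerically that tunneling times in spin glasses grow exponentially even with the exact weights, so independent records are out of reach in large systems. This leaves three questions:
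(i) must $\ln f$ tend to zero as the system grows, if the systematic error per spin is to stay small;
(ii) how long does the accumulation take when the walker cannot equilibrate;
and (iii) does the systematic error at fixed $f$ survive in the thermodynamic limit?

We answer them for finite-range lattice models satisfying condition (A) below, in an energy window away from the ends of the spectrum. For any desired accuracy per spin, one value of $f$ serves all large systems, including spin glasses and systems at a first-order transition. The accumulation takes $O(N^2)$ flips, and the histogram has the shape described in Refs.~\cite{ZB,ZSTL}. An example shows that the error at fixed $f$ can be extensive and that the window is needed.

Keeping $f$ fixed creates two difficulties. The records do work on the spins at a rate that does not vanish with the size. Also, rare runs of visits produce arbitrarily large jumps in the estimate between adjacent energies. For the first difficulty we adapt the entropy production method of Holley~\cite{Holley} and of Guo, Papanicolaou and Varadhan~\cite{GPV}; see Ref.~\cite{Liu} for its use on slowly mixing chains. For the second we use a contour argument in the spirit of Toom~\cite{Toom}, with a counting device from the theory of greedy lattice animals~\cite{CGGK}. Comparing visits to nearby levels by counting crossings is an idea from T\'oth's work on self-repelling walks~\cite{Toth}.

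Consider $n$ spins, each with $q$ values, on a $d$-dimensional cube or torus. The Hamiltonian is $H=\sum_vH_v$, where $|H_v|\le J_0$ and $H_v$ depends only on the spins within distance $r_0$ of site $v$. Translation invariance is not needed. We assume:

\smallskip\noindent
(A) {\em $H$ is integer valued, and a single flip changes it by at most $b\ge1$. For each $\Delta=1,\dots,b$ there are at least $pn$ sites at which some flip, in some environment, changes $H$ by $\Delta$.}
\smallskip

\noindent
After a choice of origin and unit of energy, (A) holds on a torus for the Ising model and every realization of the $\pm J$ spin glass ($b=d$), and for the Potts model with $q\ge3$ ($b=2d$). The window $I$ is an interval of $N\ge\kappa n$ integers at distance at least $\kappa n$ from both $\min H$ and $\max H$, and lying between them. We call $d,q,J_0,r_0,p,\kappa$ the model constants. Let $\Omega=\{\sigma:H(\sigma)\in I\}$, and let $\rho(E)$ be the number of configurations of energy $E$.

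Put $\eps=\ln f$. The algorithm starts from a uniformly random $\sigma_0\in\Omega$ and from $\theta_0=0$. At step $t$ it records $E_t=H(\sigma_t)$ by setting $\theta_{t+1}=\theta_t+\eps\one_{E_t}$. It then proposes a uniformly random change of one spin, leading to an energy $E'$, and accepts it with probability $\min\{1,e^{\theta_{t+1}(E_t)-\theta_{t+1}(E')}\}$. Proposals that leave $I$ are rejected, as in Ref.~\cite{Schulz}. Thus $h_t=\theta_t/\eps$ is the histogram, and $\theta_t$ is the estimate of $\ln\rho$ up to a constant.

Let $Z(\beta)$ be the partition function, and define
\[
\cS(E)=\min_\beta\,[\ln Z(\beta)+\beta E].
\]
The minimizer $\beta(E)=\cS'(E)$ is the inverse temperature at which the mean energy is $E$. For $t\ge1$ define $c_t$ by $\sum_{E\in I}(\ln\rho(E)-c_t)_+=\eps t$, where $x_+=\max\{x,0\}$. Given $\delta>0$, we shall prove that for every sufficiently small fixed $\eps$ and all large $n$, with probability close to one,
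\begin{align}
\max_{E\in I}\big|\theta_t(E)-(\ln\rho(E)-c_t)_+\big|&\le\delta n,\label{shape}\\
\sum_{E,E+1\in I:\ \theta_t(E)\ge\delta n}\big|\theta_t(E+1)-\theta_t(E)-\beta(E)\big|&\le\delta n,\label{caloric}
\end{align}
at all times $1\le t\le T_n=\lfloor\exp(n^{1/10})\rfloor$. The formal statement is Theorem~\ref{main}. Throughout, $c$ and $C$ are positive constants depending only on the model constants, unless further dependence is indicated. The symbol $o(\cdot)$ refers to $n\to\infty$ with everything else fixed, including $\eps$. An event holds with high probability (w.h.p.) if it fails with probability $O(\exp(-n^{1/9}))$. We write
\[
u_t=\theta_t-\cS,\qquad y_t=e^{u_t},\qquad \xi_t=u_t(E_t),
\]
and think of $\xi_t$ as the height of the walker in the landscape $u_t$.

We begin with some facts about equilibrium. The function $\cS$ is concave with values in $[0,n\ln q]$, so $|\beta(E)|\le\ln q/\kappa$ on $I$. Put $\beta_*=(1+\ln q)/\kappa$. In the Gibbs measure at $\beta(E)$, every configuration of energy $E$ has probability $e^{-\cS(E)}$. In particular $\rho\le e^{\cS}$. Call $A\subset\Omega$ {\em $\gamma$-rare} if it contains at most $e^{\cS(E)-\gamma n}$ configurations of each energy $E$. Equivalently, its part at energy $E$ has probability at most $e^{-\gamma n}$ in the Gibbs measure at $\beta(E)$.

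Let $a_\Delta(\sigma)$ be the probability that a trial flip from $\sigma$ changes the energy by $\Delta$. Call $\sigma$ {\em mobile} if $a_\Delta(\sigma)\ge c_0$ for $1\le|\Delta|\le b$. Define its {\em imbalance} by
\[
\Lambda(\sigma)=\sum_{\Delta=1}^b\big|a_{-\Delta}(\sigma)-e^{-\beta(H(\sigma))\Delta}a_\Delta(\sigma)\big|.
\]
This measures the violation of the broad histogram relation~\cite{OPH}.

For each $\Delta$, choose $cn$ of the sites in (A) at mutual distances above $6r_0$, and surround each by a ball of radius $2r_0$. Take a Gibbs measure with $|\beta|\le\beta_*$ and condition on the spins outside the balls. The balls are then independent, and each pattern in a ball has probability at least $c$. Hence, for a small constant $c_0$, the configuration is mobile except with probability $e^{-cn}$. Also ${\rm Var}_\beta H\ge cn$, so $|\beta'(E)|\le C/n$ on $I$.

Next, $a_{-\Delta}-e^{-\beta\Delta}a_\Delta$ is an average over sites $v$ of bounded local terms. By detailed balance, the term of $v$ has mean zero given the spins other than $v$. Split the sites into boundedly many classes with mutual distances above $2r_0$. The terms of one class are independent given the other spins. Hoeffding's inequality then shows that $\{\Lambda>g\}$ is $\gamma$-rare for some $\gamma>0$ depending on $g$.

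We also need the equivalence of ensembles for small subsystems. Cover all but $O(n/l)$ sites by cubes of side $l$ at mutual distances above $2r_0$. Divide the cubes at random into groups $W$ of $m$ cubes, discarding the remainder, and let $|W|$ be the number of sites in a group. For $\sigma\in\Omega$ of energy $E$, let $\rho_W(\sigma)$ count the configurations of energy $E$ that agree with $\sigma$ outside $W$. Let $K_j(\tau)$ be the change of energy when the contents of cube $j$ are replaced by the pattern $\tau$. These changes add. With $\Psi_j(\beta)=\ln\sum_\tau e^{-\beta K_j(\tau)}$ we have, for $|\beta|\le\beta_*$,
\[
\sum_j\Psi_j(\beta)=\Psi(\beta)+O(n/l),\qquad \Psi(\beta)=\ln Z(\beta)+\beta E\ge\max\{\cS(E),\kappa n|\beta|\}.
\]
Fix a large $l$. With probability tending to one as $m\to\infty$, a random group has two properties. First, $\Psi_W=\sum_{j\in W}\Psi_j$ satisfies $\Psi_W/|W|=\Psi/n+O(1/l)$ on $[-\beta_*,\beta_*]$. Second, a fraction $c$ of its cubes contain one of the balls chosen for $\Delta=1$.

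Since $\Psi(\pm\beta_*)\ge\Psi(0)+n$, the convex function $\Psi_W$ then has an interior minimizer $\beta_W$. In the product Gibbs measure at $\beta_W$, the sum $\sum_{j\in W}K_j$ has mean zero, and
\[
\rho_W(\sigma)=e^{\Psi_W(\beta_W)}\,\bP\Big(\sum_{j\in W}K_j=0\Big).
\]
By Chebyshev's inequality, with probability at least $1/2$ the sum is at most $m^{2/3}$ in absolute value and each of the changes $\pm1$ is available in $m^{2/3}$ cubes. At most $m^{2/3}$ flips then bring the sum to zero. Both the multiplicity of this map and its effect on the weights are subexponential in $m$, and so the last probability is subexponential too. Thus $\ln\rho_W(\sigma)\ge|W|\,[\cS(E)/n-O(1/l)]$ for large $m$.

The same argument applies to the single group of all cubes, with any $E\in I$, any reference configuration $\sigma$, and the target $\sum_jK_j=E-H(\sigma)$. It gives $\ln\rho(E)\ge\cS(E)-O(n/l)$. We have shown:

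\begin{lemma}\label{static}
For large $n$ the following hold.
(a) The immobile configurations form a $c$-rare set. For $g>0$ the set $\{\Lambda>g\}$ is $\gamma_g$-rare, with $\gamma_g>0$. One flip changes $\Lambda$ and each $a_\Delta$ by at most $C/n$.
(b) $\ln\rho=\cS+o(n)$ uniformly on $I$.
(c) For $\gamma>0$ there are $l,m$ such that, for every $\sigma\in\Omega$, the average of $\sum_W\ln\rho_W(\sigma)$ over the groupings is at least $\cS(H(\sigma))-\gamma n/4$.
\end{lemma}

Part (c) takes the place of a mixing assumption, because it implies that rare sets are easy to leave. For any function $\theta$ on $I$, let $P_\theta$ be the Metropolis kernel above with frozen weights. Put $\|\varphi\|^2=\sum_\sigma e^{-\theta(H(\sigma))}\varphi(\sigma)^2$, and let $\cE_\theta(\varphi)=\langle\varphi,(1-P_\theta)\varphi\rangle$ in the corresponding inner product. Let $A$ be a $\gamma$-rare set of mobile configurations. For small $\mu=\mu(\gamma)$, the set $A'\subset\Omega$ of configurations within $\mu n$ flips of $A$ is $\gamma/2$-rare, and $a_{\pm1}\ge c_0/2$ on it. Given $\varphi$, put $\psi=(1-{\rm dist}(\cdot,A)/\mu n)_+\varphi$. This function is supported in $A'$, equals $\varphi$ on $A$, and satisfies
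\begin{equation}\label{cutoff}
\cE_\theta(\psi)\le2\cE_\theta(\varphi)+C_\gamma n^{-2}\|\varphi\|^2 .
\end{equation}

Consider the probability distribution proportional to $\psi^2$ on one energy shell $E$. Its entropy is at most $\cS(E)-\gamma n/2$. By the chain rule, the entropy is at least the sum over $W$ of the conditional entropies of the spins in $W$ given all others. Each conditional distribution lives on $\rho_W\le q^{|W|}$ points. Its entropy falls short of $\ln\rho_W$ by at most its $\chi^2$ distance from uniform, and that distance is at most $\sum_{\sigma,\sigma'}[\psi(\sigma)-\psi(\sigma')]^2/\sum_\sigma\psi(\sigma)^2$, with sums over these points. Lemma~\ref{static}(c) therefore gives
\begin{equation}\label{shell}
\frac{\gamma n}{4}\sum_{H(\sigma)=E}\psi(\sigma)^2\le\Big\langle\sum_W\sum_{\sigma,\sigma'}[\psi(\sigma)-\psi(\sigma')]^2\Big\rangle .
\end{equation}
Here $\sigma,\sigma'$ have energy $E$ and agree outside $W$, and the brackets average over groupings.

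Only pairs with a member in $A'$ contribute. Put $k=b|W|$. For such a pair there are at least $c_\gamma n^k$ sequences of $k$ flips, at distances above $2r_0$ from each other and from $W$, each of which moves the energy one unit towards the middle of $I$. Join $\sigma$ to $\sigma'$ by making these flips, changing $W$ site by site, and undoing the flips. The energy stays in $I$ and within $w=2k$ of $E$.

For a given grouping, any single transition lies on at most $C_\gamma n^k$ of these paths. Indeed, its site determines either $W$ or one of the $k$ auxiliary sites. Suppose that the slopes $|\theta(x+1)-\theta(x)|$ within distance $w$ of $E$ are at most $B'$. Then the weights along the path are comparable to $e^{-\theta(E)}$. Multiply Eq.~(\ref{shell}) by $e^{-\theta(E)}$, sum over all such $E$, and apply the Cauchy-Schwarz inequality along the paths. The right side is at most $C_{\gamma,B'}\,n\,\cE_\theta(\psi)$. With Eq.~(\ref{cutoff}) this proves:

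\begin{lemma}\label{expand}
For $\gamma,B'>0$ there are $w$ and $c(\gamma,B')\in(0,1]$ such that the following holds for large $n$ and every $\theta$. If $A$ is a $\gamma$-rare set of mobile configurations, and the slopes of $\theta$ are at most $B'$ within distance $w$ of every energy occurring in $A$, then
$c(\gamma,B')\|\one_A\varphi\|^2\le\cE_\theta(\varphi)+\|\varphi\|^2/n$ for all $\varphi$.
\end{lemma}

To use this lemma we must show that the walker is seldom near a large slope. Let $T_*$ be the first time at which $\sigma_t$ is immobile or a slope of $\theta_t$ exceeds $2n^{1/8}$, or $T_n$ if that is earlier. We shall eventually find that $T_*=T_n$.

A {\em box} is a pair of integers $(x,k)$ with $x\in I$ and $0\le k\le T_n$. It is {\em filled} at the first time when $\theta(x)\ge k$. Let $\ell$ be a large constant, $B=\ell^2$, and $J=I\cap[x-\ell,x+\ell]$. The box is {\em bad} if it is filled by time $T_*$ and, at the moment it is filled,
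\begin{equation}\label{bad}
\theta(x')<k-B\ \text{ for a neighbor $x'=x\pm1$ in $I$},\qquad \theta<k+\ell^4\ \text{ on } J .
\end{equation}
We claim that, for a suitable $\ell$ and all small $\eps$,
\begin{equation}\label{peierls}
\bP(m\text{ given boxes are all bad})\le e^{-cm/\eps}.
\end{equation}

Fix a box and the neighbor $x'$. Call step $r<T_*$ active if $\theta_{r+1}$ satisfies Eq.~(\ref{bad}) and $k-1\le\theta_{r+1}(x)<k$. This is known at time $r$. Active steps are consecutive, and for a bad box at least $1/\eps-2$ of them start at $x$. Divide them into phases during which the integer parts of $\max\{\theta_{r+1},k-B\}$ on $J$ do not change. There are at most $C\ell^5$ phases.

Since $|J|\le2\ell+1$, in each phase some interval of length $\ell/3$ inside $[k-B,k-1]$ contains no value of $\theta$ on $J$. This gap separates $J$ into low levels, among them $x'$, and high levels, among them $x$. Let $D$ be the set of low levels connected to $x'$ by jumps of length at most $b$ between low levels. Call a side of $x$ open if $D$ extends farther than $\ell-b$ on that side. Choose $\mu>0$ with $e^{\mu b}-1=c_0$, and put
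\[
\chi(z)=\big(e^{-\mu|z-x|}-e^{-\mu(\ell-b)}\big)_+
\]
at $x$ and on the open sides. On a side that is not open put $\chi(z)=\chi(x)$. Let $V=0$ on $D$ and $V=\chi$ elsewhere. Finally put
\[
\omega_r=\one\{E_r\in J\}\min\{1,e^{\theta_{r+1}(E_r)-k+B}\}.
\]
Each visit raises $\theta$ by $\eps$, so the sum of $\omega_r$ over active steps is at most $C\ell^5/\eps$.

Consider an active step from $z$. If $z\in D$, then $V$ can change only by a jump to a high level, which has probability at most $e^{-\ell/3}\omega_r$. If $z\notin D$, then $V$ can change only if $z$ is a high level within $b$ of $D$, because $D$ runs along every open side with gaps at most $b$. In that case $\omega_r=1$, and the walker falls into $D$ with probability at least $c_0$. Now $\chi$ can increase only from an open side, and by at most $c_0e^{-\mu|z-x|}$. So the expected change of $V$ is at most $e^{-\mu(\ell-b)}$, and at $z=x$ it is at most $-c_0/2$. In all cases
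\[
\bE[\Delta V\,|\,\text{past}]\le-\tfrac{c_0}{2}\one\{E_r=x\}+e^{-c\ell}\omega_r,\qquad \bP(\Delta V\ne0\,|\,\text{past})\le\omega_r .
\]
The increments of $V$ over a phase add up to at least $-1$. For a bad box, the martingale $\sum(\Delta V-\bE[\Delta V|\text{past}])$ therefore reaches $c_0/4\eps$, once $\ell$ is large and $\eps$ is small. We fix such an $\ell$; it depends only on the model constants.

Add these martingales for $m$ boxes. A step changes $V$ only for boxes at bounded distance from the point $(z,\theta(z))$, where $z$ is its initial or final level. So the sum has increments bounded by $C$ and total conditional variance at most $Cm/\eps$. Freedman's inequality~\cite{Freedman} says that a martingale with increments at most $a$ and total conditional variance at most $v$ reaches $X$ with probability at most $\exp[-X^2/2(v+aX)]$. After summing over the $2^m$ choices of neighbors, we obtain Eq.~(\ref{peierls}).

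We next trace every large slope back to bad boxes. A {\em chain} is a sequence of distinct boxes, with consecutive ones at distance at most $2\ell^4$, of which at least half are bad. A box that starts a chain is {\em suspect}. Let $t\le T_*$, $x_0\in I$, $k_0=\lfloor\theta_t(x_0)\rfloor$, and $v(x,k)=k-(B+1)|x-x_0|$.

Take a box filled by time $t$ with $v>k_0$; necessarily $x\ne x_0$. If it is bad, pass to $(x,k-1)$, which lowers $v$ by $1$. If it is not bad, then either $(x',k-B)$ was filled earlier, where $x'$ is the neighbor towards $x_0$, or $(z,k+\ell^4)$ was filled earlier for some $z\in J$. Pass to that box, which raises $v$ by at least $1$. The filling times decrease strictly, so the procedure must reach $v\le k_0$. The boxes from which we moved form a chain of length at least $v(x,k)-k_0$. In particular, for $x=x_0\pm1$,
\begin{equation}\label{cliff}
(x,k)\text{ is suspect whenever }\lfloor\theta_t(x_0)\rfloor+B+2\le k\le\theta_t(x).
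\end{equation}

By Eq.~(\ref{peierls}), $j$ given boxes at mutual distances above $4\ell^4m$ all start chains of length $m$ with probability at most $e^{-cmj/\eps}$. So w.h.p.\ no chain is longer than $n^{1/8}$, and all slopes up to time $T_*$ are at most $n^{1/8}+B+3$.

Any $j$ boxes in a connected set of at most $M$ boxes can be ordered, by going around a spanning tree, so that their successive distances add up to at most $2M$. There are at most $2NT_n(CM/j)^{2j}$ such sequences. Take $M\ge n$, $m\le n^{1/8}$ and $j=\lceil\eps^4M/m^4\rceil$. For small $\eps$ we have $(CM/j)^2e^{-cm/\eps}\le e^{-1}$. A union bound over $M$ and $m$ shows that, w.h.p., no such connected set contains $j$ separated starting points of chains of length $m$. It then contains at most $Cm^2(j-1)$ starting points of such chains. Summing over $m$,
\begin{equation}\label{animal}
\text{a connected set of at most $M$ boxes, $M\ge n$, has at most $\eps^3M$ suspect ones.}
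\end{equation}

Let $O_t$ be the outline of $\theta_t$, that is, the set of boxes $(x,k)$ with $\min_{|z-x|\le1}\lfloor\theta_t(z)\rfloor\le k\le\theta_t(x)$. It is connected. By Eq.~(\ref{cliff}), all but $(B+2)N$ of its boxes are suspect. Equation~(\ref{animal}) gives $|O_t|\le Cn$, and so $O_t$ has at most $C\eps^3n$ suspect boxes.

Call a slope {\em steep} if it exceeds $B+3$. If level $x$ is within $w$ of a steep slope, apply Eq.~(\ref{cliff}) to the nearest one. It shows that $(x,\lfloor\theta_t(x)\rfloor)$ is within $Cw$ of a suspect box of $O_t$. The union of the outlines during $3Kn$ steps is connected and has at most $(C+3\eps K)n$ boxes. Since the walker spends at most $1+1/\eps$ steps in a box, it spends at most $Cw^2\eps^2(1+\eps K)n$ of these steps near steep slopes. We collect these conclusions.

\begin{lemma}\label{rough}
Fix $w$ and $K$. For small $\eps$, w.h.p.\ the following hold up to and including time $T_*$.
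(a) All slopes are at most $2n^{1/8}$.
(b) $\sum_x(|\theta_t(x+1)-\theta_t(x)|-B-3)_+\le\eps^2n$. In particular $\max u_t-\min u_t\le Cn$.
(c) Among any $3Kn$ consecutive steps $r$, at most $\eps n$ start or end within distance $w$ of a steep slope of $\theta_{r+1}$.
\end{lemma}

We can now derive a second law for the algorithm over a bounded number of sweeps. Condition on the history up to a time $\tau$; for $\tau=0$ do not condition at all. Let $p_s$ be the resulting distribution of $\sigma_s$, and define the entropy deficit
\[
D_s=\big(\cS(E_s)+\ln p_s(\sigma_s)\big)_+ .
\]
Let $A_r$ be $\gamma$-rare sets and $A$ a $\gamma'$-rare set, all determined by that history. The choice $\gamma'=0$, $A=\Omega$ is allowed. Write $c(\gamma)=c(\gamma,B+4)$, with the corresponding $w$ from Lemma~\ref{expand}. For $\tau\le s\le t\le\tau+3Kn$, let $\nu_{s,t}$ count the steps $r\in[s,t)$ with $\sigma_r,\sigma_{r+1}\in A_r$. Let $\nu'$ count those among them for which both configurations are mobile and farther than $w$ in energy from the steep slopes of $\theta_{r+1}$. We claim that
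\begin{equation}\label{FK}
\bE\big[(1+c(\gamma))^{\nu'};\ D_s\le D,\ \xi_s\le\alpha,\ \xi_t\ge\alpha',\ \sigma_t\in A\big]\le\exp\Big[\tfrac12(D+\alpha-\alpha'-\gamma'n)+C_K\eps^{1/4}n\Big].
\end{equation}

Put $\omega=\sqrt\eps$. Let $\zeta$ be uniform in $[0,\omega]^I$ and independent of the algorithm, and let $\vartheta_r=\theta_r+\zeta$. We follow the density of $(\sigma_r,\vartheta_r)$ with respect to the measure $e^{-\vartheta(H(\sigma))}d\vartheta$, in the $L^2$ norm of that measure. On the event $\{D_s\le D,\ \xi_s\le\alpha\}$, the density at time $s$ is at most $\omega^{-N}e^{D+\alpha+\omega}$. Its integral is at most one, so the same number bounds its squared norm.

A record translates $\vartheta$ at fixed $\sigma$, and multiplies the norm by exactly $e^{\eps/2}$. For the trial flip we have $P_\theta\le e^{\omega}(P_\vartheta+\omega\,{\rm Id})$ entry by entry. Let $A'$ consist of the mobile configurations of $A_r$ for which the slopes of $\vartheta$ within distance $w$ are at most $B+4$. To count $\nu'$, multiply the entries in $A'\times A'$ by $1+c(\gamma)$. The resulting kernel is nonnegative and self-adjoint, so its norm is the maximum of its quadratic form. By Lemma~\ref{expand} this is at most $e^\omega(1+1/n+2\omega)$.

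All the $\vartheta_r$ lie in the sum of a cube of side $\omega$ and a simplex of side $\Gamma=3\eps Kn$. Its volume is
\[
\sum_k\binom Nk\omega^{N-k}\frac{\Gamma^k}{k!}\le\omega^N\exp\big(2\sqrt{N\Gamma/\omega}\big).
\]
The states compatible with $\{\xi_t\ge\alpha',\ \sigma_t\in A\}$ thus have measure at most $Ne^{-\alpha'-\gamma'n}$ times this volume. The Cauchy-Schwarz inequality gives Eq.~(\ref{FK}).

There are only polynomially many values of $s$, $t$, $\nu'$ and the integer parts of $D_s,\xi_s,\xi_t$. Moreover, Lemma~\ref{rough}(c) gives $\nu_{s,t}\le\nu'+\eps n+1$ for $t\le T_*$. Markov's inequality and a union bound now yield:

\begin{lemma}\label{second}
Fix $\gamma,\eta,K>0$. For small $\eps$, w.h.p., for all $\tau\le s\le t\le\min\{\tau+3Kn,T_*\}$ with $\sigma_t\in A$,
\[
\xi_t-\xi_s+\gamma'n+c(\gamma)\,\nu_{s,t}\le D_s+\eta n .
\]
The constant $c(\gamma)$ does not depend on $\eta$, $K$ or $\eps$.
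\end{lemma}

Starting with a small deficit, the walker can thus enter a rare set only by descending in $u$. Lemma~\ref{second} covers $O(n)$ steps, whereas the accumulation takes of order $n^2$. For long times we need a second tool, which says that a walker with small imbalance cannot climb without filling the levels below it. This must hold however rough $\theta$ is.

Make $I$ into an electrical network with conductances
\[
c(z,z+\Delta)=a_\Delta\,e^{\cS(z)}\min\{e^{-\theta(z)},e^{-\theta(z+\Delta)}\},\qquad1\le\Delta\le b,
\]
where $c_0\le a_\Delta\le1$. The resistance of the edge $zz'$ is within constant factors of $\max\{y(z),y(z')\}$. Put $\cL\varphi(z)=y(z)\sum_{z'}c(z,z')[\varphi(z')-\varphi(z)]$. If $a_\Delta=a_\Delta(\sigma)$, then the probability of a jump from $z=H(\sigma)$ to $z'\neq z$ equals $y(z)c(z,z')$, up to a relative error $O(\Lambda(\sigma)+1/n)$.

Let $J\subset I$ be an interval of at least $b$ levels, of length independent of $n$. Let $J_-\neq\emptyset$ and $J_+$ be the sets of levels below and above it. We use two potentials. The first, $G_x$, is produced by a unit current entering at $x\in J$ with $J_\pm$ grounded. Thus $\cL G_x=-y\one_x$ on $J$. Outside $J$ we have $\cL G_x(z)=y(z)\pi(x,z)$, where $\pi(x,\cdot)$ is the exit distribution from $J$ of the network walk started at $x$.

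The second potential, $\psi$, is harmonic on $J$, zero on $J_-$ and equal to $Y$ on $J_+$. Here $Y$ is a constant times the effective resistance between $J_-$ and $J_+$ for the edge resistances $\max\{y(z),y(z')\}$. The constant is chosen so that the total current lies in $[1,C]$. Then $\cL\psi\le Cy$ on $J_-$ and $\cL\psi\le-y\pi_0$ on $J_+$, where $\pi_0$ is the normalized distribution of the current over $J_+$. If $J_+$ is empty, put $\psi=0$.

Outside $J$ neither potential depends on the $a_\Delta$. At time $r$ we compute them from $\theta_r$ and from the $a_\Delta$ at the last time the walker was outside $J$ (time $0$ if there is none). Updating the $a_\Delta$ then never changes the potential at the position of the walker. Before $T_*$ a stay in $J$ lasts $O(n^{1/8}/\eps)$ steps, by the bound on the slopes. So the values used differ from the current ones by $o(1)$.

Two elementary facts about networks~\cite{LP} control the errors. The current through an edge is at most the total current. The derivative of a voltage under unit current, with respect to the resistance of an edge, is a product of two unit currents through that edge, hence at most $1$ in absolute value. The first fact bounds the effect of the relative error in the jump probabilities. A record at $z$ changes at most $2b$ resistances, each by at most $C\eps y(z)$. By the second fact it changes $G_x$ by at most $C\eps y(z)$. The same holds for $\psi$, which is $Y$ times a voltage under unit current, divided by an effective resistance comparable to $Y$. For $\varphi=G_x$ or $\psi$ and $r<T_*$ we conclude that
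\begin{equation}\label{drift}
\bE[\varphi_{r+1}(E_{r+1})-\varphi_r(E_r)\,|\,\text{past}]=\cL\varphi(E_r)+O\big(\Lambda(\sigma_r)+\eps+o(1)\big)\,y_r(E_r).
\end{equation}
Here $\cL\varphi$ is evaluated after the record. The increment and the error both vanish if $E_r$ is farther than $b$ from $J$.

Now take $J=I\cap(x-R,x+R')$ with $R,R'>b$. We claim that, for every $\theta$,
\begin{equation}\label{forest}
\pi(x,z)\le\pi_0(z)+C/R',\qquad z\in J_+ .
\end{equation}
Contract $J_-$ to one vertex $o$. Choose a spanning forest rooted at the points of $J_+$, with probability proportional to the product of its conductances. By Wilson's theorem~\cite{Wilson,LP}, the root of a vertex is distributed as the first point of $J_+$ hit by the network walk from that vertex. The root of $o$ thus has distribution $\pi_0$, and the root of $x$ equals $z$ with probability at least $\pi(x,z)$. It remains to bound the probability that the two roots differ.

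If they differ, the branches from $o$ and $x$ are disjoint, and both meet each of $\lfloor R'/b\rfloor$ disjoint blocks of $b$ levels in $[x,x+R')$. In any one block choose $v$ on one branch and $v'$ on the other, with $y(v)\ge y(v')$. Redirect the outgoing edge of $v$ to $v'$. The new conductance is at least $c/y(v)$ and the old one at most $C/y(v)$, so the weight decreases by at most a constant factor. In the new forest the two branches first meet at $v'$. The old forest and the block can therefore be recovered in at most $4b$ ways. Comparing total weights proves Eq.~(\ref{forest}).

Let $\psi^x$ be the potential $\psi$ of this interval $J$. Fix $x_0\in I$ and consider the nonnegative function
\[
G=\sum_{x\in I,\ x\ge x_0+R}e^{-\lambda x}(G_x+\psi^x).
\]
Suppose $0<\lambda\le1/R'$ and $\Lambda(\sigma_r)\le g$. By Eqs.~(\ref{drift}) and (\ref{forest}), the expected increment of $G$ from a level $z\ge x_0+R$ is at most
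\[
e^{-\lambda z}y_r(z)\big[-1+Ce^{-\lambda R}+C/R'+C(R+R')(g+\eps+o(1))\big].
\]
Fix a large $R'$. Given $\lambda$, choose $R$ large and then $g$ and $\eps$ small, so that the bracket is below $-1/2$. From a level $z<x_0+R$ the expected increment is at most $C_Re^{-\lambda x_0}y_r(z)$, and it is zero for $z<x_0-b$. The accumulated drift is related to the growth of the estimate by
\begin{equation}\label{F}
F_{s,t}(x)\equiv y_t(x)-y_s(x)=(f-1)\sum_{s\le r<t}y_r(x)\one\{E_r=x\}.
\end{equation}

Fix a time $s$ and an integer $k$ that bounds $u_s(z)-\lambda z$ for $x_0\le z\le\max\{x_0,E_s\}$. Stop at the first time $t\ge s$ when $u_t(x_0)-\lambda x_0>k$, or $\Lambda(\sigma_t)>g$, or $t=T_*$. By the bound on the slopes, both the initial value of $G$ and the total positive drift are at most $e^{k+O(n^{1/8})}$. Optional stopping gives
\[
\bE\sum_{x\ge x_0}e^{-\lambda x}F_{s,t}(x)\le e^{k+O(n^{1/8})},
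\]
where the levels within $R$ of $x_0$ are bounded directly by $F_{s,t}\le y_t$. Apply Markov's inequality and a union bound over $s$, $x_0$ and $k$. The result is:

\begin{lemma}\label{climb}
For each small $\lambda>0$ there is $g(\lambda)>0$ such that, for small $\eps$, the following holds w.h.p. If $s\le t\le T_*$ and $\Lambda(\sigma_r)\le g(\lambda)$ for $s\le r<t$, then for all $x\ge x_0$ in $I$,
\[
\ln F_{s,t}(x)-\lambda x\le\max\Big\{u_t(x_0)-\lambda x_0,\ \max_{x_0\le z\le E_s}[u_s(z)-\lambda z]\Big\}+\sqrt n .
\]
The mirror image holds for $x\le x_0$.
\end{lemma}

Take $x_0=E_s$ and use $F_{s,t+1}(E_t)\ge\eps y_t(E_t)$. If $t<T_*$ and $\Lambda\le g(\lambda)$ throughout $[s,t]$, we obtain
\begin{equation}\label{noclimb}
\xi_t\le u_t(E_s)+\lambda|E_t-E_s|+o(n).
\end{equation}

Lemmas~\ref{second} and \ref{climb} suggest a feedback argument: small imbalance keeps the landscape flat, and a flat landscape keeps the imbalance small. The constants lost in going around this loop are too large for a direct induction. We therefore use two thresholds for the imbalance, and show that the larger one is exceeded in only a bounded number of short periods.

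The constants are chosen in the following order. Let $A$ be a $\gamma$-rare set containing all immobile configurations. Take any small $\lambda_1$ with $4\lambda_1N\le\gamma n$, and put $g_1=g(\lambda_1)$. By Lemma~\ref{static}(a), raising $\Lambda$ from $g/2$ to $g$ takes at least $cgn$ steps inside the rare set $\{\Lambda>g/2\}$. These steps contribute at least $2L(g)n$ to the term $c(\cdot)\nu_{s,t}$ of Lemma~\ref{second}, for some $L(g)>0$. Put $L_1=L(g_1)$. Choose a small $\lambda_0$ with $8b\lambda_0N\le L_1n$, and put $g_0=g(\lambda_0)$ and $L_0=\min\{L(g_0),L_1/4\}$. Take $\eta$ smaller than one hundredth of each of $L_0$, $\gamma$, $\gamma_{g_0/2}$ and $\gamma_{g_1/2}$. Then take a large integer $K$, and finally a small $\eps$. From now on we work on the events of Lemmas~\ref{rough}--\ref{climb} for these finitely many choices.

Let $\tau=2jKn$ with $j\ge1$ and $\tau+Kn<T_*$. The configurations $\sigma_r$ for which $D_r>\eta n$ form an $\eta$-rare set. Let $A_r$ be the union of these sets for $r$ and $r+1$. If $D_r>\eta n$ throughout $[\tau,\tau+Kn]$, then Lemmas~\ref{second} and \ref{rough}(b) give $c(\eta/2)Kn\le Cn$, which is false for large $K$. So this interval contains a time $t_j$ with $D_{t_j}\le\eta n$. We call it a {\em checkpoint}. By Lemma~\ref{static}(b), $t_0=0$ is also a checkpoint, and w.h.p.\ $\xi_0\le\min u_0+o(n)$.

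Let $t$ lie between $t_j$ and the next checkpoint, or between $t_j$ and $T_*$ if there is none, ends included. Lemma~\ref{second} gives
\begin{align}
\xi_t&\le\xi_{t_j}+2\eta n-\gamma n\one\{\sigma_t\in A\},\label{gain}\\
\xi_t&\le\xi_{t_j}-L_in\quad\text{if $\Lambda>g_i$ at some time in $[t_j,t]$}\quad(i=0,1).\label{loss}
\end{align}
For Eq.~(\ref{loss}) we used that $\Lambda\le g_i/2$ at every checkpoint. This follows from Lemma~\ref{second} with $s=t$ and the final set $\{\Lambda>g_i/2\}$.

Divide the time up to $T_*$ into epochs of $\lfloor\mu n^2/\eps\rfloor$ steps. By Lemma~\ref{rough}(b), if $\mu$ and $\eps$ are small, no value of $\theta$ rises by more than $\eta n$ in an epoch. Let $v$ be the landscape $u$ at the end of an epoch, and let $s<t$ be checkpoints in it. We claim that
\begin{equation}\label{record}
\xi_t-\xi_s\le2b\lambda_0N+L_0n\le L_1n/2 .
\end{equation}

Consider the thresholds $\alpha=\xi_s+kL_0n\le\xi_t$ with integer $k\ge1$. For one of them, let $t'$ be the first checkpoint after $s$ with $\xi_{t'}\ge\alpha$. Let $s'\ge s$ be the earliest checkpoint such that $\Lambda\le g_0$ throughout $[s',t']$. Either $s'=s$, or Eq.~(\ref{loss}) applies to the interval ending at $s'$. In both cases $\xi_{s'}\le\alpha-L_0n$. For $r\in[s',t']$, Eqs.~(\ref{noclimb}) and (\ref{gain}) give
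\[
\alpha-\lambda_0|E_r-E_{t'}|-\eta n\le v(E_r)\le\alpha+3\eta n .
\]
Taking $r=s'$ shows that $|E_{s'}-E_{t'}|\ge L_0n/2\lambda_0$. So the walker visits at least $L_0n/2b\lambda_0$ levels within distance $L_0n/2\lambda_0$ of $E_{t'}$. On these levels $v-\alpha$ lies between $-L_0n/2-\eta n$ and $3\eta n$. Different thresholds therefore use disjoint sets of levels. As there are only $N$ levels, there are at most $2b\lambda_0N/L_0n$ thresholds, which proves Eq.~(\ref{record}).

If $\Lambda$ exceeds $g_1$ after a checkpoint, call the time from its first doing so until the next checkpoint (or $T_*$) an {\em exceptional period}. By Eq.~(\ref{loss}), each completed period costs the walker a height $L_1n$. By Eq.~(\ref{record}), it regains at most half of this before the next one in the same epoch. The heights in an epoch lie in a range of length $Cn$. Hence an epoch meets only a bounded number of exceptional periods. Each lasts at most $3Kn$ steps, so by Lemma~\ref{rough}(a) it raises every value of $\theta$ by $o(n)$.

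We can now find the shape of the histogram. Fix $T\le T_*$. Let $x_0$ be a point where $u_T$ attains its minimum $m$, and put $\bar m=m+2\lambda_1N$. Since $u_0=-\cS$ is convex, the set $\{u_0\le\bar m\}$ is an interval $[x_-,x_+]$ containing $x_0$. Define the barrier
\[
\Phi(x)=\bar m-\lambda_1(x_+-x)\quad(x\ge x_0),\qquad \Phi(x)=\bar m-\lambda_1(x-x_-)\quad(x<x_0).
\]
Then $\Phi\ge m$. By convexity, $u_0\le\Phi$ on $[x_-,x_+]$, and outside this interval $u_0$ rises with slope at least $2\lambda_1$. Thus $u_0(x)\le\Phi(x)+o(n)$ implies $\Phi(x)\le\bar m+o(n)$. We prove that
\begin{equation}\label{barrier}
u_t\le\max\{u_0,\Phi\}+o(n)\quad(t\le T),\qquad \xi_t\le\Phi(E_t)+o(n)\quad(t<T).
\end{equation}
By the preceding remark, the second inequality implies $\xi_t\le\bar m+o(n)$.

Start at time $s_0=\max\{0,T-\lceil C_1n^2/\eps\rceil\}$ with a large constant $C_1$. If $s_0=0$, both inequalities hold initially. If $s_0>0$, the mean of $u$ rises by at least $C_1n^2/N$ between $s_0$ and $T$. Lemma~\ref{rough}(b) then gives $u_{s_0}\le m$ everywhere, so both inequalities hold up to time $s_0$.

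The interval $[s_0,T]$ consists of a bounded number of exceptional periods and of the stretches between them. It suffices to cross each with a loss $o(n)$. At the start $s$ of a stretch, convexity and Eq.~(\ref{barrier}) give $u_s\le\Phi+o(n)$ between $x_0$ and $E_s$. Also $u_t(x_0)\le m$. Lemma~\ref{climb} therefore gives $\ln F_{s,t}\le\Phi+o(n)$ during the stretch, and Eq.~(\ref{F}) yields both inequalities.

During an exceptional period the first inequality persists, because $u$ rises by $o(n)$. Equation~(\ref{loss}) gives $\xi_t\le\bar m+o(n)-L_1n<\bar m$. Hence $E_t\in[x_-,x_+]$, and there the second inequality follows from the first. This proves Eq.~(\ref{barrier}).

For the last checkpoint $t_j\le T$ we now have $\xi_{t_j}-\xi_T\le2\lambda_1N+o(n)$, since $\xi_T\ge m$. Equation~(\ref{gain}) then forces $\sigma_T\notin A$. Applied to $T=T_*$, together with Lemma~\ref{rough}(a), this shows that $T_*=T_n$. The first inequality in Eq.~(\ref{barrier}) and the definition of $m$ give
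\[
(\cS+m)_+\le\theta_T\le(\cS+m)_++2\lambda_1N+o(n).
\]
The difference of $(\cS+m)_+$ and $(\cS-c_T)_+$ has one sign and bounded slopes. Its sum over $I$ is $O(\lambda_1n^2)$, by the definition of $c_T$ and Lemma~\ref{static}(b). So its size is at most $C\sqrt{\lambda_1}\,n$ everywhere. Equation~(\ref{shape}) follows by taking $\lambda_1$ small.

It remains to prove Eq.~(\ref{caloric}). Choose a large $R$, then a large $L$, then a small $\delta'$, and then a small $g$. Include $\{\Lambda>g\}$ in the set $A$ above, so that $\Lambda\le g$ at all times.

Consider a box $(x,k)$ with $k>2L$ and with $x$ farther than $4R$ from the ends of $I$. Put $\hat y=e^{k-\cS(x)}$. We use the potentials $\psi$ of all intervals within $2R$ of $x$, and the difference $G_{x+1}-G_x$ for $J=(x-R,x+R)$. For each of them, form the martingale part of $(f-1)\varphi_r(E_r)/\hat y$, summed over the steps at which $k-2L\le\theta(x)<k+1$ and there is no steep slope within $3R$ of $x$. Call the box {\em noisy} if one of these martingales reaches $\pm\delta'$.

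Each martingale moves at no more than $C_{R,L}/\eps$ steps, by at most $C_{R,L}\eps$ each time, and each step concerns a bounded number of boxes. Stop the martingales at $\pm\delta'$, select one martingale and a sign for each box, and apply Freedman's inequality to the sum. It follows that $j$ given boxes are all noisy with probability at most $e^{-c'j/\eps}$, where $c'$ depends on $R,L,\delta'$. The counting that gave Eq.~(\ref{animal}) thus applies to noisy boxes too.

Apply both counts to a neighborhood of the outline $O_t$. Apart from $C_{R,L}\eps^3n$ levels, every $x$ with $\theta_t(x)\ge\delta n$ has the following properties, with $k=\lfloor\theta_t(x)\rfloor$. The box $(x,k)$ is not noisy, and no suspect box lies within $C(R+L)$ of it. By Eq.~(\ref{cliff}), there is then no steep slope within $3R$ of $x$ from the time $s$ when $\theta(x)$ reaches $k-2L$ until time $t$. Summing Eq.~(\ref{drift}) over any subinterval of $[s,t]$ gives, for small $g$ and $\eps$,
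\begin{equation}\label{dynkin}
\Big|(f-1)\sum_r\cL\varphi(E_r)\Big|\le3\delta'\hat y .
\end{equation}

Let $s'$ be the time when $\theta(x)$ reaches $k-L$, and let $s'\le r\le t$. Take $z<z'$ within $R+b$ of $x$, with $z'-z>b$, and use the potential $\psi$ of $J=(z,z')$. Without steep slopes, the values of a positive harmonic function at adjacent points of $J$ are comparable. So each of $z$ and $z'$ carries at least a constant fraction of the current. Equations~(\ref{F}) and (\ref{dynkin}) give $F_{s,r}(z')\le Cy_r(z)+C\delta'\hat y$, and the same with $z$ and $z'$ exchanged. For large $L$ we have $F_{s,r}\ge y_r/2$ on these levels. For small $\delta'$ it follows that all values of $y_r$ within $R+b$ of $x$ are comparable, with a constant {\em independent of $R$}. The conductances there are then comparable as well.

Let $\varphi=\pi(\cdot,z)$ be an exit probability from $(x-R,x+R)$. Let $\chi$ be a cutoff of slope at most $2/R$, equal to $1$ at $x$ and $x+1$ and zero outside this interval. Since $\varphi$ is harmonic on the support of $\chi$,
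\[
\sum_{vv'}c(v,v')[\chi\varphi(v)-\chi\varphi(v')]^2=\sum_{vv'}c(v,v')\varphi(v)\varphi(v')[\chi(v)-\chi(v')]^2 .
\]
Hence $|\pi(x+1,z)-\pi(x,z)|\le C/\sqrt R$ throughout $[s',t]$. Equation~(\ref{dynkin}) for $G_{x+1}-G_x$ on $[s',t]$ now gives
\[
|y_t(x+1)-y_t(x)|\le C\big(R^{-1/2}+e^{-L}+\delta'\big)\,y_t(x).
\]
Since $\cS(x+1)-\cS(x)=\beta(x)+O(1/n)$, these levels contribute at most $\delta n/2$ to the sum in Eq.~(\ref{caloric}). By Lemma~\ref{rough}(b), the excluded levels contribute at most $C_{R,L}\eps^3n+\eps^2n$. This completes the proof of the main result.

\begin{theorem}\label{main}
Let $H$ be a bounded finite-range Hamiltonian satisfying (A). Run the WL algorithm from a uniformly random configuration in a window of at least $\kappa n$ levels, at distance at least $\kappa n$ from both ends of the spectrum. For every $\delta>0$ there is $f_0>1$, depending only on $\delta$ and the model constants, with the following property. Fix $f\in(1,f_0]$. For all $n$ above a threshold depending only on $f$, $\delta$ and the model constants, Eqs.~(\ref{shape}) and (\ref{caloric}) hold simultaneously for $1\le t\le T_n$ with probability at least $1-\exp(-n^{1/10})$. With the same probability, the walker avoids during this time any prescribed set that contains at most a fraction $e^{-\delta n}$ of each energy shell.
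\end{theorem}

The running time can be read off from Eq.~(\ref{shape}). Let $\rho_{\min}=\min_I\rho$, and put
\[
t_{\rm acc}=\sum_{E\in I}\log_f\frac{\rho(E)}{\rho_{\min}}\le\frac{Cn^2}{\ln f}.
\]
This is the number of independent records that Zhou and Bhatt assign to the accumulation stage~\cite{ZB}. For $t\ge t_{\rm acc}$ we have $c_t\le\ln\rho_{\min}$, so the positive part in Eq.~(\ref{shape}) can be dropped. Conversely, if $\theta_t-\ln\rho$ is within $\delta n$ of a constant, then $\theta_t\ge\ln(\rho/\rho_{\min})-2\delta n$, because $\theta_t\ge0$. Summing over $I$ gives a lower bound on $t$.

\begin{corollary}\label{time}
On the event of Theorem~\ref{main}, $\theta_t-\ln\rho$ is within $\delta n$ of a constant on $I$ for $t_{\rm acc}\le t\le T_n$. No run with the same $f$ has this property before time $t_{\rm acc}-2\delta nN/\ln f$.
\end{corollary}

At this accuracy, therefore, one trial flip does the work of one independent record, and the cost $O(N^2)$ is attained without an initial guess.

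We turn to question (iii), using the test problem of Ref.~\cite{ZB}. The spins are free and take two values, and $H$ is the number of up spins. Thus $\rho(E)=\binom nE$. A flip from level $E$ is proposed downward with probability $E/n$, and upward otherwise. Now $f>1$ is arbitrary. Let $\sqrt n\le M\le c_1n$, where $c_1$ is a small absolute constant. Suppose that the walker starts above $2M$, in a window containing $M$ or on the full spectrum. Put $q_0=2M/n$ and $a=8q_0$, and fix $E\in[M,2M)$.

Suppose that the walker steps down after its $i$th visit to $E+1$. Once $h(E)>i$, every upward proposal from $E$ is accepted. So before the walker returns to $E+1$, the count $h(E)$ rises at most to $\max\{h(E),i\}+X_i$, where $X_i\ge1$ and each further unit of $X_i$ requires a downward proposal. Put $X_i=0$ if the walker does not step down. Then $\bP(X_i\ge k\,|\,\text{past})\le q_0^k$. We may enlarge the $X_i$ to independent variables with exactly these tails, such that $X_i,X_{i+1},\dots$ are independent of the history up to visit $i$.

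Let $Z_i$ be the first $k\ge0$ with $X_i+\dots+X_{i+k}\le k$. For small $q_0$, Chernoff's bound gives $\bP(Z_i>k\,|\,X_i>0)\le Ce^{-k/2}$. Hence $\bE[e^{aZ_i}|X_i>0]\le2$ if $c_1$ is small. The count $h(E)$ is dominated by the recursion that replaces $h$ by $\max\{h,i\}+X_i$ whenever $X_i>0$. Consider the last such update at which $h<i$. It shows that a positive $h(E)$ is at most $i+Z_i$, for some $i\le h(E+1)$ with $X_i>0$. At any bounded stopping time we therefore have
\[
\bE\big[e^{ah(E)}-1\big]\le2q_0\,\bE\sum_{i=1}^{h(E+1)}e^{ai}\le\tfrac12\,\bE\big[e^{ah(E+1)}-1\big].
\]
Iterate from $E=M$ to $2M-1$, stopping when $h(2M)$ reaches $k+1$ or at time $T_n$. By Markov's inequality and a union bound over $k$ and $M$, w.h.p.
\[
e^{ah_t(M)}-1\le2^{-M/2}e^{a[h_t(2M)+1]}\qquad(t\le T_n).
\]
If $h_t(M)\ge1$, the left side is at least $(a/2)e^{ah_t(M)}$. Taking logarithms and using $a=16M/n$, we obtain:

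\begin{theorem}\label{edge}
Consider free spins with any $f>1$, started above level $2c_1n$. With high probability, for all integers $M\in[\sqrt n,c_1n]$ and all times $t\le T_n$ at which level $M$ has been recorded,
\[
\theta_t(2M)-\theta_t(M)\ge\frac{n\ln f}{64}.
\]
\end{theorem}

The true difference is $\ln\rho(2M)-\ln\rho(M)\le M\ln(n/M)$. Take $M=\lceil\kappa n\rceil$ with $\kappa$ so small that $\kappa\ln(1/\kappa)<\ln f/128$. The error is then at least $n\ln f/128$. So every fixed $f$ has an extensive error in some window, and $f_0$ in Theorem~\ref{main} must depend on $\kappa$. On the full spectrum we can add the inequality over dyadic values of $M$. Once all levels have been visited, the error is at least of order $n\ln n\,\ln f$, while $\ln\rho\le n\ln2$.

In summary, for finite-range models satisfying (A), started at random in a window away from the ends of the spectrum, we have found the following.
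(i) A modification factor independent of the size keeps the error small, both in the entropy per spin and in the caloric curve averaged over energy, although the records are strongly correlated.
(ii) The accumulation takes $\sum_E\log_f[\rho(E)/\rho_{\min}]$ single flips to leading order, whatever the tunneling time.
(iii) The systematic error at fixed $f$ can survive in the thermodynamic limit, and for free spins on the full spectrum it diverges per spin.
At a given accuracy per spin, it is thus the distance of the window from the ends of the spectrum, rather than the volume, that forces $f$ towards $1$. The proof gives no useful numerical value of $f_0$. It also says nothing about errors of order one in $\ln\rho$, for which slow tunneling may still matter. The true dependence of the error per spin on $\ln f$ remains open.

\end{document}
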